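# Distribution-Free Inference with Conditional Validity for Adaptively Selected Groups and Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows how to make any test, confidence set or tolerance set valid conditional on a selection made from the same data. The guarantee holds in finite samples, for every selection rule and every distribution of independent observations, without sample splitting or randomization. The correction depends on a single number: how many observations can be replaced without changing the selection. We prove that this correction cannot be uniformly improved. We also show that, under a moment bound, the Gaussian intervals of selective inference have counterparts with finite-sample conditional validity and the same asymptotic length. As an application, we construct prediction sets with calibration-conditional coverage for the groups defined by a sensitive attribute chosen from the calibration data.

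## 1 Introduction

### 1.1 Fairness, Selection, and the Reuse of Data

A fairness audit usually has two stages. The auditor first searches the data for a group on which a model performs poorly. The auditor then measures the problem or corrects it, for example by recalibrating the model's prediction sets within that group. Since the chosen group is made public, the second stage should be valid given the outcome of the first.

Using separate data for the two stages is costly, because the groups of interest tend to be small. Randomizing the first stage makes the outcome of an audit depend on a coin toss. Zhou and Sesia [1] therefore asked for distribution-free guarantees conditional on a deterministic selection that uses all of the data. This paper answers that question for arbitrary selection rules, and for tests and confidence sets as well as prediction sets.

### 1.2 Background on Conditional Inference after Selection

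Let $Z_i=(X_i,Y_i)$, $i\le n+1$, be i.i.d., and let $\mathcal D=(Z_1,\dots,Z_n)$ be the calibration data. Each sensitive attribute $k\in\{1,\dots,K\}$ partitions the feature space $\mathcal X$ into a finite collection of groups $\mathcal G_k$. We write $\mathcal G_0=\{\mathcal X\}$ for the choice of no attribute. Equalized coverage [2] requires coverage within each group of a fixed partition. Its adaptive version [1] concerns a selected attribute $\hat A$:

$$
\mathbb P\big[Y_{n+1}\in\hat C(X_{n+1})\mid \hat A=k,\ X_{n+1}\in G\big]\ge 1-\alpha,\qquad G\in\mathcal G_k. \tag{1}
$$

The AFCP method of [1] appends the test point with a placeholder label, and reports an attribute only if every placeholder leads to it. Thus it requires the selection to withstand a change in one observation. Appendix A1 shows that this is not sufficient for (1), although (1) can be achieved with the reference sets of Jin and Ren [3].

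Even (1) leaves two needs unmet. It says nothing about the size of the bias that was found. It also averages over calibration sets, whereas the auditor has only one. Writing $\mathrm{cov}_G=\mathbb P[Y_{n+1}\in\hat C(X_{n+1})\mid \mathcal D,\ X_{n+1}\in G]$, the guarantee relevant to a deployed model is

$$
\mathbb P\big[\mathrm{cov}_G\ge 1-\alpha\ \text{ for all }G\in\mathcal G_k\ \big|\ \hat A=k\big]\ge 1-\delta, \tag{2}
$$

where groups of probability zero are ignored.

Both needs are instances of conditional selective inference [4, 5], and they face the same obstacle. If $\pi=\mathbb P[\hat A=k]$ were known, it would suffice to run an ordinary analysis at level $\delta\pi$. But $\pi$ is unknown and may be arbitrarily small, and data that have passed a rare selection need not resemble the population.

### 1.3 Preview of the Contributions: The Margin Correction

We replace the single placeholder with as many as the selection can withstand. The *margin* $M$ is the number of observations that can be replaced arbitrarily without changing $\hat A$. The key fact is that, under every product distribution, a rare selection almost always has a small margin when it occurs. A large margin is therefore evidence that the selection was not rare, and this evidence remains valid conditional on the selection.

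This leads to an explicit rule. Fix $\delta\in(0,1)$ and put $\ell=\log(1/\delta)$. Define

$$
\lambda_n=\frac{2}{\sqrt{n+1+\log n}},\qquad
g_\delta(r)=\delta\,\Phi\Big(\frac r2-\frac{\ell}{r}\Big)-\Phi\Big(-\frac r2-\frac{\ell}{r}\Big), \tag{3}
$$

with $g_\delta(0)=0$, where $\Phi$ is the standard normal distribution function.

> **Ignore the selection, and run the ordinary analysis at level $g_\delta(\lambda_nM)$. The probability of an error, conditional on the selection, is at most $\delta$.**

This is Theorem 1. It involves neither the number of candidate selections nor their probabilities. Theorem 2 uses it to achieve (2). Theorem 3 shows that the function $g_\delta$ cannot be increased, and that the cost of a small margin is unavoidable for any method, including its leading constant. Theorem 4 treats selections based on sample means, and shows that dropping the Gaussian assumption from the intervals of [4] costs nothing asymptotically.

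### 1.4 Table of Contents

Section 2 describes the margin correction and applies it to prediction sets. Section 3 studies its optimality, and Section 4 discusses its limitations. Appendix A1 examines the guarantee of AFCP. Appendix A2 extends the method to many rounds of selection. Appendix A3 proves the results of Sections 2 and 3.

### 1.5 Related Works

Conformal methods can achieve exact selection-conditional coverage for very general rules [3, 6], and the approach of [1] has been extended to learned groups [7]. These guarantees average over the calibration data. For fixed groups, calibration-conditional coverage is classical [8].

Exact conditional tests and confidence intervals are available in Gaussian models and exponential families [4, 5]. For deterministic selection outside these models, the standard guarantees are asymptotic, and they are either averaged over selections [9] or weighted by the selection probability [10]. Tian and Taylor [11, Lemma 1] showed that the truncated Gaussian pivot fails for two-valued data when the selection is rare. This motivated randomized selection, for which asymptotic conditional guarantees have been developed [11–13]. Finite-sample nonparametric methods exist for unconditional error rates [14, 15]. We know of no earlier correction that is conditional, finite-sample and distribution-free for arbitrary deterministic selections made on the full sample.

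Several ingredients come from elsewhere. The margin is the "distance to instability" of differential privacy [16, 17], and a related quantity serves as a robustness diagnostic [18]. The distance to the selection boundary is known to matter in Gaussian selective inference [19, 20]. Bounding a nuisance parameter before testing is due to Berger and Boos [21]. The function $g_\delta/\delta$ also appears as the privacy curve of the Gaussian mechanism [22].

Isoperimetric inequalities of Gaussian shape on product spaces go back to the blowing-up lemma [23]; see also [24, 25]. We need a distribution-free form with the sharp constant, for which we have no reference, so we prove it. The induction on coordinates is standard, and its one-dimensional step is akin to Lipschitz bounds for Gaussian mixtures [26].

## 2 Method

### 2.1 Measuring the Margin of a Selection

Let $Z_1,\dots,Z_n$ be independent, with values in arbitrary measurable spaces. They need not be identically distributed. A *selection rule* is any measurable map $\hat A$ from data sets to a countable set. Write $d(z,z')$ for the number of coordinates in which two data sets differ.

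A *certified margin* is a measurable statistic $M\in\{0,\dots,n\}$ such that

$$
d(z,z')\le M(z)\quad\Longrightarrow\quad \hat A(z')=\hat A(z). \tag{4}
$$

It need not be the largest such number, so any lower bound on the margin can be used. The *normalized margin* is $R=\lambda_nM$.

For a set $A$ of data sets, let $A^t$ contain the data sets within distance $t$ of some element of $A$.

**Lemma 1.** *For every product probability measure on $n$ coordinates, every integer $t\ge0$, and all measurable sets $A,B$ with $A^t\subseteq B$,*

$$
\mathbb P[B]\ \ge\ \Phi\big(\Phi^{-1}(\mathbb P[A])+\lambda_nt\big).
$$

Suppose that $\mathbb P[\hat A=k]=\Phi(a)$ with $a\in\mathbb R$. Apply the lemma with $B=\{\hat A=k\}$, $A=B\cap\{M\ge t\}$ and $t=\lceil r/\lambda_n\rceil$. By (4), this gives

$$
\mathbb P[\hat A=k,\ R\ge r]\le\Phi(a-r),\qquad r\ge0. \tag{5}
$$

The normal density $\varphi$ satisfies $\varphi(x-r)\le e^{ar}\varphi(x)$ for $x\le a$. Hence

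$$
\mathbb P[R\ge r\mid \hat A=k]\le e^{ar}. \tag{6}
$$

A rare selection has $a$ far below zero, so (6) makes precise the claim that its margin is usually small.

### 2.2 Correcting the Nominal Level

To each possible selection $k$, attach the analysis that would have been run had $k$ been fixed in advance. We represent it by a function $U_k$ of the data such that the analysis at nominal level $u$ errs only if $U_k\le u$, and

$$
\mathbb P[U_k\le u]\le u,\qquad u\in[0,1]. \tag{7}
$$

For a test of a true null hypothesis, $U_k$ is the p-value. For nested confidence sets $I_k(u)$ for a parameter $\theta_k$, it is $\inf\{u:\theta_k\notin I_k(u)\}$. Note that $U_k$ need not be observable, and that (7) makes no reference to the selection.

**Algorithm 1: Margin correction.**

1. **Input:** data; selection rule; ordinary analyses satisfying (7); level $\delta$.
2. Compute $\hat A$ and a certified margin $M$ from all of the data.
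3. Set $\hat u=g_\delta(\lambda_nM)$ using (3).
4. **Output:** $\hat A$, and the result of its analysis on the same data at level $\hat u$.

The function $g_\delta$ increases from $0$ to $\delta$. The table gives some values for $\delta=0.05$.

| Normalized margin $R$ | 1 | 2 | 3 | 4 | 6 | $\infty$ |
|---|---|---|---|---|---|---|
| Corrected level $\hat u$ | 0.00008 | 0.009 | 0.028 | 0.042 | 0.049 | 0.05 |
| Normal quantile $\Phi^{-1}(1-\hat u)$ | 3.78 | 2.36 | 1.91 | 1.73 | 1.65 | 1.64 |

For example, suppose that a selection from 2500 observations withstands any 100 replacements. Then it suffices to work at level 4.1% instead of 5%, however extensive the search was.

**Theorem 1.** *Let $Z_1,\dots,Z_n$ be independent, and let $\hat A$ be any selection rule with certified margin $M$. For every $k$ with $\mathbb P[\hat A=k]>0$ and every $U_k$ satisfying (7),*

$$
\mathbb P\big[U_k\le g_\delta(\lambda_nM)\ \big|\ \hat A=k\big]\le\delta. \tag{8}
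$$

### 2.3 Constructing the Prediction Sets

We return to the setting of Section 1.2. Fix a nonconformity score $s(x,y)$, with large values indicating a poor fit, and put $S_i=s(X_i,Y_i)$.

Any rule based on $\mathcal D$ may select the attribute. For concreteness, consider the following version of the rule in [1]. Flag the $\lfloor\alpha n\rfloor$ largest calibration scores, breaking ties by index. Suppose that group $G$ has $n_G$ calibration points, of which $b_G$ are flagged. Set $q_G=b_G/n_G$, with $0/0=0$, and

$$
V_0=\tau_n,\qquad V_k=\max_{G\in\mathcal G_k}q_G\quad(k\ge1),\qquad \hat A=\operatorname*{arg\,max}_{0\le k\le K}V_k. \tag{9}
$$

Ties go to the smallest index. The deterministic threshold $\tau_n\in(0,1)$ plays the role of a significance test.

Replacing one observation changes each $n_G$ by at most one. The same is true of $b_G$, because the top $\lfloor\alpha n\rfloor-1$ unchanged observations are flagged both before and after. A certified margin for (9) is therefore the largest $t\le n$ such that $\hat A$ is unchanged whenever every count moves by at most $t$, subject to $0\le b_G\le n_G$. We call it the *count margin*.

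For a fixed attribute $k$, a group $G\in\mathcal G_k$ and a level $u$, let

$$
j_G(u)=\Big\lceil(1-\alpha)n_G+\sqrt{\tfrac12\,n_G\log(|\mathcal G_k|/u)}\ \Big\rceil. \tag{10}
$$

Let $\hat s_G(u)$ be the $j_G(u)$-th smallest score in $G$. Set $\hat s_G(u)=\infty$ if $u=0$, $n_G=0$ or $j_G(u)>n_G$.

**Algorithm 2: Margin-corrected equalized coverage.**

1. **Input:** calibration data $\mathcal D$; score $s$; partitions $\mathcal G_0,\dots,\mathcal G_K$; levels $\alpha,\delta$.
2. Compute $\hat A$, a certified margin $M$, and $\hat u=g_\delta(\lambda_nM)$.
3. For $x$ in a group $G\in\mathcal G_{\hat A}$, set $\hat C(x)=\{y:s(x,y)\le\hat s_G(\hat u)\}$.
4. **Output:** $\hat A$ and $\hat C$.

One calibration serves all future test points. To describe its efficiency, let $s^*$ be the $(1-\alpha)$-quantile of the score, and let $q_G^*=\mathbb P[S>s^*\mid X\in G]$.

**Theorem 2.** *Let the data be i.i.d.*

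*(a) For every distribution, sample size and selection rule, Algorithm 2 satisfies (2) whenever $\mathbb P[\hat A=k]>0$. In particular, it satisfies (1) with $(1-\alpha)(1-\delta)$ in place of $1-\alpha$.*

*(b) Use rule (9) with the count margin, and let $n\to\infty$ with the distribution and the partitions fixed and $\tau_n\to\tau$. Suppose that the score has a continuous distribution. Suppose also that the groups in $\mathcal G_1,\dots,\mathcal G_K$ have $\mathbb P[X\in G]\in(0,1)$ and $q_G^*\in(0,1)$, and that no two of them coincide almost surely. Then*

$$
\max_{G\in\mathcal G_{\hat A}}\big|\mathrm{cov}_G-(1-\alpha)\big|=O_{\mathbb P}(n^{-1/2}).
$$

*If (9) has a unique maximizer when $q_G,\tau_n$ are replaced by $q_G^*,\tau$, then also $\hat u\to\delta$ in probability.*

The usual root-$n$ accuracy is thus retained even when several attributes are equally biased. When one attribute stands out, the correction vanishes.

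## 3 Optimality

### 3.1 Sharpness of the Correction

The first two parts of the next theorem concern corrections of the form (8). The third part concerns all conditionally valid methods.

**Theorem 3.**

*(a) For every $\pi\in(0,1)$ and $\delta'<\delta$, there are i.i.d. examples with $\mathbb P[\hat A=k]\to\pi$ in which the left side of (8) exceeds $\delta'$ for all large $n$.*

*(b) Let $h:[0,\infty)\to[0,1]$ be nondecreasing, with $h\ge g_\delta$ and $h\ne g_\delta$. For all large $n$, Theorem 1 is false with $h$ in place of $g_\delta$, even for i.i.d. data.*

*(c) Let $Z_i\in[0,1]$ be i.i.d. with mean $\theta$, and let $m\to\infty$ through integers with $m=o(\sqrt n)$. For every selection rule, Algorithm 1 applied to Hoeffding's bound gives a conditionally valid lower confidence bound $\underline\theta$ with*

$$
\bar Z-\underline\theta\le(1+o(1))\,\frac{\log(1/\delta)}{4m}\qquad\text{whenever }M\ge m.
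$$

*Conversely, consider Bernoulli data and the rule that reports whether $\bar Z\ge1/2$. Every lower confidence bound that is conditionally valid at level $\delta$ has $\bar Z-\underline\theta\ge(1-o(1))\log(1/\delta)/(4m)$ on some data set with margin at least $m$.*

Taking $h(r)=g_\delta(cr)$ with $c>1$ in part (b) shows that the constant 2 in $\lambda_n$ is optimal. Part (c) shows that a margin of order $\sqrt n$ is needed, in general, for root-$n$ accuracy.

### 3.2 Recovering the Gaussian Intervals

Algorithm 1 uses nothing about the selection except its margin. When the selection depends on a vector of sample means, the margin can instead be used only to exclude very rare selections, leaving the rest to a Gaussian method.

Let $W_1,\dots,W_n\in\mathbb R^p$ be i.i.d. with mean $\mu$. Assume that $\mathbb E\|W\|^\nu\le1$ for some $\nu>6$; any known moment bound can be put in this form by rescaling. Let $T=\sqrt n\,\bar W$, and let $\hat\Sigma$ be the empirical covariance matrix. Suppose that $\hat A=k$ exactly when $T\in\mathcal C_k$, for an arbitrary countable Borel partition. The target is $\theta_k=\eta_k^\top\mu$, with $\|\eta_k\|=1$.

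A *Gaussian selective procedure* is a family of sets $J_\gamma(t,\Sigma,\mathcal C)\subseteq\mathbb R$ such that, whenever $T^\circ\sim N(m,\Sigma)$ with $\Sigma$ possibly singular,

$$
\mathbb P\big[T^\circ\in\mathcal C,\ \eta_k^\top m\notin J_\gamma(T^\circ,\Sigma,\mathcal C)\big]\le\gamma\,\mathbb P[T^\circ\in\mathcal C]. \tag{11}
$$

The main example is the *polyhedral interval* of [4]. Put $\sigma^2=\eta_k^\top\Sigma\eta_k$ and $c=\Sigma\eta_k/\sigma^2$. For an open polyhedron $\mathcal C$ containing $t$, the set $\{x:t+c(x-\eta_k^\top t)\in\mathcal C\}$ is an interval $(v^-,v^+)$. Let $F_\vartheta$ be the distribution function of $N(\vartheta,\sigma^2)$ truncated to that interval. Then

$$
J_\gamma(t,\Sigma,\mathcal C)=\{\vartheta:\ \gamma/2\le F_\vartheta(\eta_k^\top t)\le1-\gamma/2\},
$$

with $J_\gamma=\mathbb R$ if $\sigma=0$. It satisfies (11) because $\eta_k^\top T^\circ$ is independent of $T^\circ-c\,\eta_k^\top T^\circ$.

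Choose positive sequences $B=B_n$ and $\varepsilon=\varepsilon_n$ with

$$
nB^{-\nu}\to0,\qquad\varepsilon\to0,\qquad n^{1/6}\varepsilon/B\to\infty. \tag{12}
$$

This is possible because $\nu>6$. Write $\mathcal C^{-\varepsilon}$ for the set of points at distance more than $\varepsilon$ from the complement of $\mathcal C$.

Suppose that $\hat A=k$. If $\max_i\|W_i\|>B$ or $T\notin\mathcal C_k^{-2\varepsilon}$, set $\hat I=\mathbb R$. Otherwise, set

$$
\sqrt n\,\hat I=[-\varepsilon,\varepsilon]+\bigcup_{\|t-T\|\le\varepsilon,\ \|\Sigma-\hat\Sigma\|_{\max}\le\varepsilon}J_{\delta(1-\varepsilon)}\big(t,\Sigma,\mathcal C_k^{-\varepsilon}\big), \tag{13}
$$

where $\Sigma$ ranges over covariance matrices and $\|\cdot\|_{\max}$ is the largest absolute entry. We assume that the resulting coverage events are measurable.

**Theorem 4.**

*(a) There is an $n_0$, depending only on $p,\delta,\nu$ and the sequences in (12), such that for all $n\ge n_0$,*

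$$
\mathbb P[\theta_k\in\hat I\mid\hat A=k]\ge1-\delta.
$$

*This holds for every distribution with $\mathbb E\|W\|^\nu\le1$, every partition, and every $k$ with $\mathbb P[\hat A=k]>0$.*

*(b) Let $J$ be the polyhedral interval, with $\eta_k$ fixed. Suppose that $\mathcal C_k$ lies between $\mathcal P_n=\{t:Ht<b_n\}$ and its closure, where $H$ is fixed and has rows of unit norm. Let the distribution vary with $n$ within the same moment class, with mean $\mu_n$ and covariance $\Sigma_n\to\Sigma\succ0$. Suppose that $b_n-\sqrt nH\mu_n\to b$, where the entries of $b$ lie in $(-\infty,\infty]$ and $\{t:Ht<b\}$ is nonempty. Then, conditional on $\hat A=k$, the Hausdorff distance between $\sqrt n\,\hat I$ and $J_\delta(T,\Sigma_n,\mathcal P_n)$ tends to zero in probability.*

Setting $\hat I=\mathbb R$ for $n<n_0$ gives validity at every sample size. Part (a) includes the rare selections under which the Gaussian pivot fails [11]. Part (b) says that, for selections that are not rare, this protection costs nothing to first order. The comparison is with the interval one would use for Gaussian data with known covariance.

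## 4 Discussion

The selection check in [1] asks whether one placeholder can change the outcome. Counting how many are needed yields conditional inference for any selection from independent data. Since the selection rule is left unchanged, the correction can also be applied to a selection that has already been made.

The method has several limitations. It requires independence rather than exchangeability. It also requires a certified margin, which is easy to obtain for rules based on counts, ranks or bounded averages, but may be hard to obtain for a black box. When the margin is small the output is uninformative. Theorem 3(c) shows that this cannot be avoided in general, although a particular rule may admit a better method. The threshold $n_0$ in Theorem 4 is large, so that result describes what is possible rather than a practical procedure. This paper contains no empirical evaluation.

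Future work could look for margins that adapt to the variance of the selection statistics, which would help when the selected group is small. It would also be useful to extend Lemma 1 to dependent data.

## A1 Review of AFCP: One Placeholder Is Not Enough

For each placeholder label, AFCP computes leave-one-out miscoverage indicators on the augmented data. It selects the attribute of the worst group if a test finds that group's miscoverage rate to exceed $\alpha$. It reports an attribute if all placeholders select it. Its prediction set is the union of the marginal conformal set and the group-wise sets for the attributes selected under the various placeholders.

Theorem 1 of [1] asserts (1) for this method. Its proof compares AFCP with an oracle that knows the test label. That comparison does not account for conditioning on the agreement of the placeholders, an event that is not symmetric in the $n+1$ points. The following example shows that the conclusion can fail for a rare selection. Marginal coverage is unaffected.

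Take $n=999$, $\alpha=0.1$, two labels, and one attribute with values Blue and Grey. Suppose that the test never rejects when the worst rate is at most $0.11$, and that it rejects when the worst group has 80 miscovered points out of 100. A one-sided 5% t-test on the worst group has both properties.

**Proposition A1.** *In this setting, there are i.i.d. distributions and a score for which the coverage of AFCP, conditional on reporting the attribute and on a Grey test point, is arbitrarily close to zero.*

*Proof.* Let Blue have probability $\epsilon$. Let $Y$ be independent of $X$, with $\mathbb P[Y=2]=\beta\in(0,1)$, and use the nonconformity score $\mathbf 1\{y=2\}$.

Label 1 always has conformal p-value 1. The p-value of label 2 is the fraction of points with label 2 in the relevant calibration subset, augmented by the test point with that label. In the leave-one-out step, therefore, the miscovered points are exactly those with label 2 if there are at most 99 of them. Otherwise no point is miscovered.

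Let $F$ be the event that the attribute is reported and the test point is Grey. For a Grey test point, $F$ occurs if there are 100 Blue points, 80 of them have label 2, and all Grey calibration points have label 1. Thus $\mathbb P[F]\ge c_\beta\epsilon^{100}$ for small $\epsilon$, with $c_\beta>0$. The probability of more than 100 Blue points is $O(\epsilon^{101})$. Given $F$, there are therefore at most 100 Blue points with probability tending to one as $\epsilon\to0$.

In that case, consider the placeholder $y=2$. Since the test rejects, at most 99 of the 1000 points have label 2. The Grey rate is then at most $99/900=0.11$, so the Blue rate exceeds $0.11$. The overall fraction with label 2 is below $0.1$, so the Grey fraction is below $0.1$ as well.

These two fractions are the marginal and group-wise p-values of label 2. Hence AFCP outputs $\{1\}$. Since $Y_{n+1}$ is independent of $(\mathcal D,X_{n+1})$, the conditional coverage tends to $1-\beta$ as $\epsilon\to0$. Now take $\beta$ close to 1. ∎

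## A2 Methodology Extension: Many Rounds of Selection

Suppose that an analyst applies several selection rules in turn to the same data. Examples include choosing attributes greedily and growing a tree of subgroups. The analyst may choose each rule, the time to stop, and the final analysis in any way that depends on the data only through the earlier outcomes. In particular, the analyst does not consult the margins when making these choices. Assume that the process always stops. Let $M_j$ be a certified margin for the rule used in round $j$.

**Corollary A1.** *Theorem 1 holds conditional on the entire sequence of outcomes, with $M=\min_jM_j$.*

*Proof.* Condition on any independent randomness used by the analyst, so that the sequence of outcomes is a selection rule. Let $d(z,z')\le\min_jM_j(z)$. If $z$ and $z'$ give the same outcomes before round $j$, then the analyst uses the same rule in round $j$, and (4) gives the same outcome again. By induction the two sequences coincide. Thus $\min_jM_j$ is a certified margin, and Theorem 1 applies. Averaging over the analyst's randomness preserves the bound. ∎

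The cost is that of the closest decision, whatever the number of rounds. There is no need to know what the analyst would have done after different outcomes.

## A3 Mathematical Proofs

### A3.1 The Isoperimetric Inequality

**Lemma A1.** *Let the random variable $\xi$ take values in an interval of length $\lambda>0$. Then $\psi(s)=\Phi^{-1}(\mathbb E\,\Phi(\xi+s))$ satisfies $\psi'(s)\ge e^{-\lambda^2/8}$ for all $s$.*

*Proof.* Let $I=\varphi\circ\Phi^{-1}$, so that $\psi'(s)=\mathbb E\varphi(\xi+s)/I(\mathbb E\Phi(\xi+s))$. After shifting $\xi$, it suffices to prove

$$
I(\mathbb E\Phi(\xi))\le e^{\lambda^2/8}\,\mathbb E\varphi(\xi)
$$

for $\xi\in[x_0,x_1]$ with $x_1-x_0=\lambda$.

Since $I'=-\Phi^{-1}$, the function $I$ is strictly concave and lies below its tangents. For $a\in\mathbb R$, define

$$
h_a(x)=\varphi(a)-a\,(\Phi(x)-\Phi(a)),\qquad L_a(x)=\log\frac{h_a(x)}{\varphi(x)}.
$$

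Here $h_a(x)$ is the tangent to $I$ at $\Phi(a)$, evaluated at $\Phi(x)$. Thus $L_a(x)\ge0$, with equality only at $x=a$, and

$$
I(\mathbb E\Phi(\xi))\le\mathbb E\,h_a(\xi)=\mathbb E\big[\varphi(\xi)e^{L_a(\xi)}\big].
$$

It remains to find an $a$ such that $L_a\le\lambda^2/8$ on $[x_0,x_1]$.

Differentiation gives

$$
L_a'(x)=x-a\,e^{-L_a(x)}. \tag{A1}
$$

The function $h_aL_a'=xh_a-a\varphi$ vanishes at $x=a$ and has derivative $h_a>0$. Hence $L_a'$ has the sign of $x-a$.

The difference $L_a(x_1)-L_a(x_0)$ is continuous in $a$, positive at $a=x_0$, and negative at $a=x_1$. Choose $a\in(x_0,x_1)$ with $L_a(x_0)=L_a(x_1)=:y^*$. Then $L_a\le y^*$ on $[x_0,x_1]$.

For $0<y\le y^*$, let $x_-(y)<a<x_+(y)$ be the two solutions of $L_a(x)=y$, and put $w(y)=x_+(y)-x_-(y)$. The second term in (A1) is the same at both solutions, so $L_a'(x_+)+|L_a'(x_-)|=w$. Consequently,

$$
w'(y)=\frac1{L_a'(x_+)}+\frac1{|L_a'(x_-)|}\ge\frac4{w(y)}.
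$$

Thus $(w^2)'\ge8$, and $\lambda^2=w(y^*)^2\ge8y^*$. ∎

*Proof of Lemma 1.* Define $\kappa_1=2$ and $\kappa_{j+1}=\kappa_je^{-\kappa_j^2/8}$. We prove the inequality with $\kappa_n$ in place of $\lambda_n$, by induction on $n$. It is trivial if $t=0$ or $\mathbb P[A]=0$, so we exclude these cases. For $n=1$, the set $B$ is then the whole space.

Assume the claim for $n$ coordinates, and let $A^t\subseteq B$ in a product of $n+1$ spaces. Write $A_z,B_z$ for the sections at a value $z$ of the last coordinate. For all $z,z'$,

$$
(A_z)^t\subseteq B_z,\qquad (A_{z'})^{t-1}\subseteq B_z.
$$

Put $f(z)=\Phi^{-1}(\mathbb P[A_z])$ and $f^*=\sup_zf(z)>-\infty$. The induction hypothesis gives

$$
\mathbb P[B_z]\ge\Phi\big(\max\{f(z)+\kappa_nt,\ f^*+\kappa_n(t-1)\}\big).
$$

If $f^*=\infty$, then $\mathbb P[B]=1$. Otherwise, let $\xi=\max\{f(Z_{n+1}),f^*-\kappa_n\}$. This variable lies in $[f^*-\kappa_n,f^*]$. By Fubini's theorem,

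$$
\mathbb P[A]\le\mathbb E\Phi(\xi),\qquad \mathbb P[B]\ge\mathbb E\Phi(\xi+\kappa_nt).
$$

Lemma A1 now gives $\Phi^{-1}(\mathbb P[B])\ge\Phi^{-1}(\mathbb P[A])+e^{-\kappa_n^2/8}\kappa_nt$. This completes the induction.

Finally, $v_j=4/\kappa_j^2$ satisfies $v_1=1$ and $v_{j+1}=v_je^{1/v_j}$. Since $1+x\le e^x\le1+x+x^2$ on $[0,1]$, we have $v_j\ge j$ and $v_{j+1}\le v_j+1+1/j$. Hence $v_n\le n+1+\log n$, that is, $\kappa_n\ge\lambda_n$. ∎

### A3.2 Validity

**Lemma A2.** *For $r>0$,*

$$
g_\delta(r)=\max_{a\in\mathbb R}\,\{\delta\Phi(a)-\Phi(a-r)\},
$$

*and the unique maximizer is $a(r)=r/2-\ell/r$. The map $r\mapsto a(r)$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. The function $g_\delta$ is continuous and strictly increasing on $[0,\infty)$, with limit $\delta$ at infinity. As $r\downarrow0$, we have $\log(1/g_\delta(r))\sim\ell^2/(2r^2)$.*

*Proof.* The expression being maximized has derivative $\delta\varphi(a)\{1-e^{r(a-a(r))}\}$ in $a$. This identifies the maximizer, and substitution gives (3). The expression is strictly increasing in $r$, so its maximum is too. It vanishes as $a\to-\infty$, so integrating its derivative up to $a(r)$ gives

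$$
\delta(1-e^{-r})\,\Phi(a(r)-1)\le g_\delta(r)\le\delta\,\Phi(a(r)).
$$

These bounds give positivity, continuity at zero, and the asymptotic formula. The remaining claims follow directly from the formulas for $a(r)$ and $g_\delta$. ∎

*Proof of Theorem 1.* Let $E=\{\hat A=k\}$. If $\mathbb P[E]=1$, the result follows from (7) and $g_\delta\le\delta$. Otherwise, write $\mathbb P[E]=\Phi(a)$, and choose the nonrandom $r>0$ with $a(r)=a$. Then

$$
g_\delta(r)+\Phi(a-r)=\delta\,\Phi(a).
$$

If $U_k\le g_\delta(R)$, then either $U_k\le g_\delta(r)$ or $R>r$. By (7) and (5),

$$
\mathbb P[E,\ U_k\le g_\delta(R)]\le\mathbb P[U_k\le g_\delta(r)]+\mathbb P[E,\ R>r]\le g_\delta(r)+\Phi(a-r)=\delta\,\mathbb P[E].
$$

Dividing by $\mathbb P[E]$ proves (8). ∎

*Proof of Theorem 2.* (a) Fix $k$, $u>0$ and a group $G\in\mathcal G_k$ of positive probability. Let $s_G^*$ be the $(1-\alpha)$-quantile of the score within $G$. The threshold $\hat s_G(u)$ has coverage below $1-\alpha$ only if $n_G\ge1$ and at least $j_G(u)$ scores in $G$ are strictly below $s_G^*$.

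Given $n_G$, this count is binomial with success probability at most $1-\alpha$. By Hoeffding's inequality and (10), the failure probability is at most $u/|\mathcal G_k|$. Thus some group in $\mathcal G_k$ fails with probability at most $u$.

These failure events increase with $u$. The infimum $U_k$ of the levels at which a failure occurs therefore satisfies (7), and Theorem 1 gives (2). Since the test point is independent of $\mathcal D$, the left side of (1) equals $\mathbb E[\mathrm{cov}_G\mid\hat A=k]\ge(1-\alpha)(1-\delta)$.

(b) Let $n_{\min}$ be the smallest group size, which is of order $n$ with probability tending to one. Let $\Gamma\in[0,1]$ be the gap between the two largest $V_k$. Moving all counts by at most $t\le n_{\min}/2$ moves each $q_G$ by at most $4t/n_{\min}$. Hence

$$
M\ge\lfloor\Gamma n_{\min}/9\rfloor. \tag{A2}
$$

Let $\hat s$ be the largest unflagged score. Given $\hat s$, the points above and below it form two independent i.i.d. samples, from the laws of $Z$ given $S>\hat s$ and given $S<\hat s$. Put $e=\mathbf 1\{S>s^*\}$. These two laws converge in total variation, in probability, to the laws of $Z$ given $e=1$ and given $e=0$. In particular, $q_G\to q_G^*$ in probability. If the population maximizer is unique, (A2) gives $R\to\infty$, and so $\hat u\to\delta$.

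In general, $\Gamma$ is at least the smallest of the differences $|q_G-q_{G'}|$ and $|q_G-\tau_n|$, over distinct groups $G,G'$. Only differences with limit zero need attention. Write $p_G=\mathbb P[X\in G]$.

Suppose that $q_G^*=q_{G'}^*=q$, and let $f=\mathbf 1_G/p_G-\mathbf 1_{G'}/p_{G'}$. Apply the central limit theorem for bounded triangular arrays and the delta method, conditional on $\hat s$. After subtracting a centering that depends on $\hat s$, the variable $\sqrt n(q_G-q_{G'})$ is conditionally asymptotically normal, with variance

$$
\mathbb E\big[(e-q)^2\operatorname{Var}(f(X)\mid e)\big].
$$

Equality of the two rates gives $\mathbb E[f(X)\mid e]=0$. The variance is positive because $f(X)$ is not almost surely zero and $0<q<1$.

For $q_G-\tau_n$, the same formula holds with $f=\mathbf 1_G/p_G$ and $q=q_G^*$. The variance is again positive, because $G$ has positive probability given either value of $e$, and $p_G<1$.

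For each difference, the limiting upper probability of being at most $c/\sqrt n$ therefore tends to zero as $c\downarrow0$. By (A2), $1/R=O_{\mathbb P}(1)$, and so $\log(1/\hat u)=O_{\mathbb P}(1)$. Thus $j_G(\hat u)/n_G=1-\alpha+O_{\mathbb P}(n^{-1/2})$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied within each of the finitely many groups, completes the proof. ∎

### A3.3 Sharpness

*Proof of Theorem 3.* Parts (a) and (b) use the same construction. Fix a nondecreasing $h$, a number $a\in\mathbb R$, and a constant $c$ with

$$
0<c<\Phi(a),\qquad c<\inf_{r\ge0}\{h(r)+\Phi(a-r)\}. \tag{A3}
$$

Let each $Z_i$ consist of a fair bit and an independent uniform variable $\omega_i\in[0,1]$, and let $N$ be the sum of the bits. The selection reports whether $E=\{N\ge s_n\}$ occurs, where $s_n=\lceil n/2-a\sqrt n/2\rceil$. Then $\mathbb P[E]\to\Phi(a)$, and on $E$ the margin is $M=N-s_n$.

With $N'$ an independent copy of $N$, put

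$$
Q=\mathbb P[N'>N\mid N]+\omega_1\,\mathbb P[N'=N\mid N].
$$

This variable is uniform on $[0,1]$. So is the variable $U$ that equals $c-Q$ if $Q\le c$ and equals $Q$ otherwise. Thus $U$ satisfies (7).

The binomial distribution function converges uniformly to the normal one, and $\lambda_n\sqrt n\to2$. Hence $Q=\Phi(a-R)+o(1)$ uniformly on $E$. Outside $E$, we have $Q\ge\mathbb P[E]>c$ for large $n$. By (A3), for large $n$ the event $\{Q\le c\}$ therefore implies both $E$ and

$$
U=c-\Phi(a-R)+o(1)\le h(R).
$$

It follows that

$$
\liminf_n\,\mathbb P[U\le h(R)\mid E]\ge c/\Phi(a). \tag{A4}
$$

(a) Take $h=g_\delta$ and $\Phi(a)=\pi$. By Lemma A2, the infimum in (A3) is $\delta\pi$. Choose $c\in(0,\delta\pi)$ with $c>\delta'\pi$, and apply (A4).

(b) Since $h$ is nondecreasing and $g_\delta$ is continuous, $h\ge g_\delta+\zeta$ on some open interval, for some $\zeta>0$. Choose $r_1>0$ in that interval, and let $a=a(r_1)$.

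The function $g_\delta(r)+\Phi(a-r)$ extends continuously to $[0,\infty]$, with values $\Phi(a)$ and $\delta$ at the endpoints. By Lemma A2, it is at least $\delta\Phi(a)$, with equality only at $r_1$. By compactness, the infimum in (A3) is strictly larger than $\delta\Phi(a)$. We may therefore choose $c>\delta\Phi(a)$, and (A4) proves the claim.

(c) Hoeffding's bound at level $\hat u$ is $\underline\theta=\bar Z-\sqrt{\log(1/\hat u)/(2n)}$. If $M\ge m$, Lemma A2 gives $\log(1/\hat u)\le(1+o(1))\,\ell^2n/(8m^2)$. This proves the upper bound.

For the converse, let $s=\lceil n/2\rceil$ and $E=\{\sum_iZ_i\ge s\}$. On $E$ the margin is $M=\sum_iZ_i-s$. Fix $\zeta\in(0,1)$, and put

$$
\theta=\frac12-\frac{(1-\zeta)\ell}{4m},\qquad\rho=\frac\theta{1-\theta}.
$$

Then $\rho^m\to\delta^{1-\zeta}$. The probability $\mathbb P_\theta[M=j\mid E]$ is proportional to $c_j\rho^j$, where $c_j=\binom n{s+j}/\binom ns\le1$. For each fixed integer $C\ge2$, we have $c_j\to1$ uniformly over $j\le Cm$, because $m=o(\sqrt n)$. Hence

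$$
\mathbb P_\theta[M\ge m\mid E]\ge(1-o(1))(\rho^m-\rho^{Cm}).
$$

Taking $C$ large shows that this probability eventually exceeds $\delta$. Conditional validity requires $\mathbb P_\theta[\underline\theta>\theta\mid E]\le\delta$. Some data set in $E$ therefore has $M\ge m$ and $\underline\theta\le\theta$. On that data set, $\bar Z-\underline\theta\ge(1-\zeta)\ell/(4m)$. Finally, let $\zeta\downarrow0$. ∎

### A3.4 Recovering the Gaussian Intervals

We use Zaitsev's coupling [27], in the form stated in [28, (1.1)]. Let $\xi_1,\dots,\xi_n\in\mathbb R^p$ be independent and centered, with $\|\xi_i\|\le\beta$. For every $x>0$, their sum can be coupled with a centered Gaussian vector $N$ of the same covariance so that

$$
\mathbb P\Big[\Big\|\sum_i\xi_i-N\Big\|>x\Big]\le C_1p^2\exp\Big(-\frac{C_2x}{p^2\beta}\Big), \tag{A5}
$$

where $C_1,C_2>0$ are universal constants.

*Proof of Theorem 4.* (a) Throughout this part, "large $n$" depends only on $p,\delta,\nu$ and the sequences in (12). These conditions imply $B\to\infty$, $B=o(n^{1/6})$, and $\varepsilon\ge n^{-1/6}$ for large $n$. Write $\mathcal C=\mathcal C_k$, $\eta=\eta_k$ and $E=\{T\in\mathcal C\}$. Let $\mathrm{Err}=E\cap\{\theta_k\notin\hat I\}$.

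*Step 1: Truncation.* Let $Q$ be the law of $W$ given $\|W\|\le B$, with mean $\mu_Q$ and covariance $\Sigma_Q$. Since $\|\mu_Q\|\le B$,

$$
\sqrt n\,\|\mu-\mu_Q\|=\sqrt n\,\big\|\mathbb E[(W-\mu_Q)\mathbf 1\{\|W\|>B\}]\big\|\le2\sqrt n\,B^{1-\nu}\le\varepsilon \tag{A6}
$$

for large $n$.

An error can occur only on $F=\{\max_i\|W_i\|\le B\}$. Given $F$, the data are i.i.d. from $Q$; write $\mathbb Q$ for their joint law. It suffices to prove $\mathbb Q[\mathrm{Err}]\le\delta\,\mathbb Q[E]$, because multiplying by $\mathbb P[F]$ then gives $\mathbb P[\mathrm{Err}]\le\delta\,\mathbb P[E\cap F]\le\delta\,\mathbb P[E]$. We may assume that $\mathbb Q[E]>0$.

*Step 2: Selections that are not very rare.* Apply (A5) with $\beta=2B$ and $x=\varepsilon\sqrt n$. Apply Hoeffding's inequality to the first and second sample moments. We obtain $T^\circ\sim N(\sqrt n\mu_Q,\Sigma_Q)$ such that

$$
\|T-T^\circ\|\le\varepsilon,\qquad\|\hat\Sigma-\Sigma_Q\|_{\max}\le\varepsilon, \tag{A7}
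$$

except with probability at most $Ce^{-c\varepsilon\sqrt n/B}+Ce^{-cn\varepsilon^2/B^4}$. Here $c,C>0$ depend only on $p$. By (12), both $\varepsilon\sqrt n/B$ and $n\varepsilon^2/B^4$ grow faster than $n^{1/3}$. For large $n$, the exceptional probability is therefore at most $\Delta=e^{-n^{1/3}}$.

Suppose that $\mathrm{Err}$ and (A7) both occur. Then $\hat I\ne\mathbb R$, so $T\in\mathcal C^{-2\varepsilon}$ and $T^\circ\in\mathcal C^{-\varepsilon}$. The pair $(T^\circ,\Sigma_Q)$ appears in the union (13). By (A6), it follows that

$$
\sqrt n\,\eta^\top\mu_Q\notin J_{\delta(1-\varepsilon)}(T^\circ,\Sigma_Q,\mathcal C^{-\varepsilon}).
$$

Moreover, under (A7), $T^\circ\in\mathcal C^{-\varepsilon}$ implies $T\in\mathcal C$. Using (11), we obtain

$$
\mathbb Q[\mathrm{Err}]\le\delta(1-\varepsilon)\,\mathbb Q[T^\circ\in\mathcal C^{-\varepsilon}]+\Delta\le\delta(1-\varepsilon)\,\mathbb Q[E]+2\Delta.
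$$

This is at most $\delta\,\mathbb Q[E]$ whenever $\mathbb Q[E]\ge2\Delta/(\delta\varepsilon)$.

*Step 3: Very rare selections.* Otherwise, $\mathbb Q[E]=\Phi(a)$ with $a\le-n^{1/6}$, because $2\Delta/(\delta\varepsilon)\le\Phi(-n^{1/6})$ for large $n$.

Take the ball of radius $B$ as the sample space of each observation. Replacing one observation then moves $T$ by at most $2B/\sqrt n$. On $\{T\in\mathcal C^{-2\varepsilon}\}$, the number $M=\lfloor\varepsilon\sqrt n/B\rfloor$ is therefore a certified margin; set $M=0$ elsewhere. On that event, $\lambda_nM\ge\varepsilon/B$ for large $n$. By (6) and (12),

$$
\mathbb Q[\mathrm{Err}\mid E]\le\mathbb Q[T\in\mathcal C^{-2\varepsilon}\mid E]\le\exp(-n^{1/6}\varepsilon/B)\le\delta
$$

for large $n$. This proves (a).

(b) The polyhedral interval is equivariant under a common translation of $t$ and $\mathcal C$. We may therefore subtract $\sqrt n\mu_n$ from $T$ and from $\mathcal P_n$. The right-hand sides of the constraints then converge to $b$. By Lyapunov's theorem, the centered $T$ converges in distribution to $N\sim N(0,\Sigma)$.

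The limiting polyhedron has positive Gaussian probability, and its boundary has probability zero. Thus $\mathbb P[\hat A=k]$ has a positive limit, and the conditional law of the centered $T$ converges to that of $N$ given $HN<b$. Since the rows of $H$ have unit norm, passing to $\mathcal C_k^{-\varepsilon}$ subtracts $\varepsilon$ from each right-hand side. Also, $\mathbb P[F^c]\le nB^{-\nu}\to0$. Formula (13) therefore applies with conditional probability tending to one.

Where $Ht<b$ and $\Sigma\succ0$, the truncation limits are

$$
v^+=\eta^\top t+\min_{j:(Hc)_j>0}\frac{b_j-(Ht)_j}{(Hc)_j},\qquad
v^-=\eta^\top t+\max_{j:(Hc)_j<0}\frac{b_j-(Ht)_j}{(Hc)_j},
$$

with $c=\Sigma\eta/(\eta^\top\Sigma\eta)$, $\min\emptyset=\infty$ and $\max\emptyset=-\infty$. All numerators are positive. Hence $v^\pm$ are continuous in $(t,\Sigma,b)$ as extended real functions, and $v^-<\eta^\top t<v^+$.

The value $F_\vartheta(\eta^\top t)$ is jointly continuous in $(\vartheta,t,\Sigma,b)$, and it decreases strictly from 1 to 0 as $\vartheta$ increases. The endpoints of $J_\gamma$ are therefore finite and jointly continuous in $(\gamma,t,\Sigma,b)$.

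With limiting conditional probability arbitrarily close to one, the centered $T$ lies in a fixed compact subset of $\{t:Ht<b\}$. By uniform continuity near that set, the endpoints of every interval in the union (13) differ from those of $J_\delta(T,\Sigma_n,\mathcal P_n)$ by $o(1)$, uniformly over the union. This proves (b). ∎
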